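# Quantized Graph Convolutional Neural Networks with Square-Root Many Exchanges

Claude

*Autonomous unpublished manuscript*

***Abstract*—A graph convolutional neural network (GNN) with $L$ layers of order-$K$ filters is normally run with $KL$ quantized exchanges between neighbors. We prove that $\lceil\sqrt{2KL\ln(4/\varepsilon)}\rceil$ exchanges of longer messages reproduce its output with error $\varepsilon$, relative to the product of the layer gains. This holds for all node-invariant and node-variant filters, for Lipschitz nonlinearities, and on every undirected graph whose shift is nonnegative or positive semidefinite. No protocol achieves a better leading constant. For node-invariant ReLU networks with nonnegative shifts, a second protocol also makes the traffic sublinear in depth: $O(\sqrt L\log L)$ bits per node at fixed order, width and accuracy. In contrast, node-variant networks with locally stored coefficients can require $\Omega(L^{2/3})$ bits, and edge-variant networks can require all $KL$ exchanges.**

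***Index Terms*—Graph neural networks; Graph filters; Quantization; Communication complexity.**

## I. Introduction

A GNN built from finite impulse response graph filters can be run by the nodes of the graph itself. Each application of the shift operator then costs one exchange of quantized messages. Ben Saad and Beferull-Lozano [1] studied this implementation for node-invariant, node-variant and edge-variant filters. They bounded its expected error and showed the benefit of a decreasing stepsize. For single filters, related work covers stepsize design [2], bit allocation [3] and error feedback [4]. All of these methods keep one exchange per shift. We ask how much of this communication is needed to obtain the GNN output.

For linear diffusion the answer is classical: the $T$th power of a symmetric contraction is close to a polynomial of degree $O(\sqrt{T\log(1/\varepsilon)})$ [5, 6]. Linear models have also been used to explain the small effective receptive field of GNNs [7] and to shorten propagation [8]. These arguments do not evaluate a given nonlinear network, whose shifts are separated by activations and by coefficients that may change with the node and the layer.

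Our main result is that such a network needs, to leading order, no more exchanges than the random walk on a cycle. The nodes exchange corrections to all layers at once, with a geometrically decreasing stepsize. The construction combines waveform relaxation [9, 10], Peaceman–Rachford splitting [11] in wave variables [12], and Szegedy's lifting of a Markov chain to the edges [13]. A second protocol saves bits by communicating in randomly chosen layers. Random skipping appears in distributed optimization [14]. Our analysis of it uses the monotonicity of the Dirichlet energy under ReLU [15], and charges errors to dissipated energy as in [16]. Finally, lower bounds separate the three filter forms of [1].

Section II fixes the model and Section III describes the protocols. Section IV states their guarantees and the lower bounds. Section V compares the filter forms, Section VI concludes, and the appendices contain the proofs.

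Notation: $\|\cdot\|$ is the Frobenius norm of a signal, or of a list of signals, and the spectral norm of an operator. Constants in $O(\cdot)$ are absolute unless parameters are said to be fixed. We write $T=KL$ and
$$I(\theta)=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta).$$

## II. Background

**Graph convolutional neural networks.** Let $S$ be a symmetric shift operator on a graph with $N$ nodes, scaled so that $\|S\|\le1$. Signals are $N\times F$ matrices, with narrower layers padded by zeros. The GNN is
$$X_\ell=\sigma(Z_\ell),\qquad Z_\ell=\sum_{k=0}^K\mathcal W_{\ell k}(S^kX_{\ell-1}),\qquad \ell=1,\dots,L. \tag{1}$$
The pointwise nonlinearity $\sigma$ is 1-Lipschitz with $\sigma(0)=0$. In a *node-variant* GNN, $\mathcal W_{\ell k}$ multiplies row $i$ by a matrix $W^{(i)}_{\ell k}$. The GNN is *node-invariant* if $W^{(i)}_{\ell k}=W_{\ell k}$ for all $i$. Define the gains
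$$\beta_{\ell k}=\max_i\|W^{(i)}_{\ell k}\|,\qquad \mu_\ell=\sum_k\beta_{\ell k},\qquad \Lambda=\prod_\ell\mu_\ell .$$
The factor $\Lambda$ is the counterpart of the exponential factor in [1, Theorem 1]. In the notation used there, $\Lambda\le\mu^L\prod_\ell F_\ell$.

An *edge-variant* GNN with one feature has $Z_\ell=\sum_{k=1}^K\Psi_{\ell k}\cdots\Psi_{\ell1}X_{\ell-1}$, where the $\Psi_{\ell k}$ are supported on the graph and have norm at most $\beta$. Its layer gain is $\mu_\ell=\sum_{k=1}^K\beta^k$.

**Protocols.** In one exchange, each node broadcasts a nonempty word of a prefix-free code to its neighbors. A node knows its input, its row of $S$, its own coefficients and the numbers $\beta_{\ell k}$. Randomness is shared. A protocol with output $\tilde X_L$ has *error* $\varepsilon$ if
$$\mathbb E\|\tilde X_L-X_L\|^2\le\varepsilon^2\Lambda^2N\quad\text{whenever }\|X_0\|^2\le N .$$
Bit counts are expectations, averaged over the nodes.

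When designing protocols we divide $X_\ell$ by $\mu_1\cdots\mu_\ell$. We may thus assume that $\Lambda=1$ and
$$\|W^{(i)}_{\ell k}\|\le p_{\ell k},\qquad \sum_kp_{\ell k}=1.$$
This replaces $\sigma(t)$ in each layer by some $\sigma(ct)/c$, which has the same properties and is still written $\sigma$. Every layer is then 1-Lipschitz.

**Quantization.** As in [1], we use subtractive dither [17]. With stepsize $\Delta$, the errors are independent of each other and of the past, and have mean zero and variance $\Delta^2/12$. The integer index $j$ is sent with $O(\log(2+|j|))$ bits by an Elias code. By Jensen's inequality, entries of mean square at most $M^2\Delta^2$ cost $O(\log(2+M))$ bits on average.

## III. Graph Convolutional Neural Networks with Fewer Exchanges

### A. Exchanging corrections to all layers

We first write the GNN as
$$Y_{\ell0}=X_{\ell-1},\qquad Y_{\ell k}=\Pi PY_{\ell,k-1},\qquad X_\ell=f_\ell(Y_{\ell0},\dots,Y_{\ell K}), \tag{2}$$
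where $0\preceq\Pi\preceq \mathrm{Id}$, $\|P\|\le1$, $f_\ell(0)=0$ and
$$\|f_\ell(Y)-f_\ell(Y')\|^2\le\sum_kp_{\ell k}\|Y_k-Y_k'\|^2. \tag{3}$$
Only $\Pi$ will require communication.

**Positive semidefinite shifts.** Take $\Pi=S$, $P=\mathrm{Id}$ and $f_\ell(Y)=\sigma(\sum_k\mathcal W_{\ell k}Y_k)$. Inequality (3) follows from convexity of the square.

**Entrywise nonnegative shifts.** Choose $\psi>0$ with $S\psi\le\psi$, for instance a Perron vector on each component. For the normalized adjacency matrix, $\psi_i$ can be the square root of the degree. Create a row $(i,j)$ whenever $S_{ij}>0$, and a row $(i,*)$ whenever $(S\psi)_i<\psi_i$. Put
$$t_{ij}=\sqrt{S_{ij}\psi_j/\psi_i},\qquad t_{i*}=\sqrt{1-(S\psi)_i/\psi_i}.$$
Let row $(i,j)$ of $AX$ be $t_{ij}$ times row $i$ of $X$, including for $j=*$. Let $P$ swap rows $(i,j)$ and $(j,i)$ and annihilate the rows $(i,*)$. Then $A^\top A=\mathrm{Id}$ and $A^\top PA=S$. Hence $\Pi=AA^\top$ is an orthogonal projection and $\Pi PA=AS$.

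On row $(i,j)$ use the map $y\mapsto t_{ij}f_{\ell,i}(y/t_{ij})$, where $f_{\ell,i}$ is the layer map of node $i$. Then (3) holds, and (2) maps $AX_0$ to $AX_L$. Applying $A^\top$ recovers the output without increasing the error.

Both endpoints of an edge keep both of its rows. In this case, therefore, each node also stores its neighbors' coefficients and the ratios $\psi_j/\psi_i$, and one preliminary exchange shares the inputs. To apply $\Pi$ to $Y$, node $i$ broadcasts row $i$ of $A^\top Y$.

**Protocol A.** Fix $s>0$ and an integer $1\le R\le T$. Set
$$a=e^{-s},\qquad\rho=\frac1{\cosh s}=\frac{2a}{1+a^2},\qquad w_{\ell k}=\rho^{K(\ell-1)+k-1}\Big(\sum_{j\ge k}p_{\ell j}\Big)^{1/2}$$
for $1\le k\le K$. Indices with $w_{\ell k}=0$ correspond to unused taps and are omitted.

Given a list $\xi=(\xi_{\ell k})$, a *local run* executes (2) from the input, with the middle equation replaced by
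$$u_{\ell k}=w_{\ell k}PY_{\ell,k-1},\qquad v_{\ell k}=\xi_{\ell k}+au_{\ell k},\qquad Y_{\ell k}=\frac{v_{\ell k}}{\rho w_{\ell k}}. \tag{4}$$
This is one forward pass without communication.

Start from $\xi^0=y^0=0$. At iteration $r$, the local run with $\xi^r$ gives lists $u^r,v^r$ and an output $X_L^r$. Then set
$$\begin{aligned}\zeta^r&=u^r-av^r, & z^r&=\zeta^r-ay^r,\\ \xi^{r+1}&=a(2\Pi z^r-\zeta^r),\qquad & y^{r+1}&=a\big(2(\mathrm{Id}-\Pi)z^r+ay^r\big).\end{aligned} \tag{5}$$
The output is the average of $X_L^0,\dots,X_L^{R-1}$ with weights proportional to $a^{-2r}$. It requires $R-1$ applications of $\Pi$, and so at most $R$ exchanges in total.

For a positive semidefinite shift, the broadcast is $b^r=z^r$. For a nonnegative shift it is $b^r=A^\top z^r=A^\top\zeta^r$, and $y^r$ need not be computed. The nodes quantize the difference between $b^r$ and the previous reconstruction $\tilde b^{r-1}$, where $\tilde b^{-1}=0$, with stepsize
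$$\Delta_r=a^{r+1}\sqrt{3/(RFT)}.$$
Sender and receivers use the new reconstruction $\tilde b^r$ in place of $b^r$ in (5).

### B. Sampling the layers that communicate

Now let the GNN be node-invariant. Fix $\eta=\varepsilon^2/72$ and define
$$c_0=1,\qquad m_\ell=\sum_kp_{\ell k}\min(k,c_{\ell-1}),\qquad c_\ell=c_{\ell-1}+m_\ell/2 .$$
Note that $c_\ell\le\frac32c_{\ell-1}$ and $c_L\le1+T/2$.

**Protocol B.** The nodes share independent Bernoulli variables $\chi_\ell$ with means $q_\ell$, and layer $\ell$ communicates only if $\chi_\ell=1$. A layer is *early* if $c_{\ell-1}<1/\eta$. Such a layer uses $q_\ell=\min\{1,12m_\ell/\eta^2+1/L\}$ and
$$\tilde X_\ell=\sigma\Big(\tilde X_{\ell-1}W_{\ell0}+\frac{\chi_\ell}{q_\ell}\sum_{k\ge1}S^k\tilde X_{\ell-1}W_{\ell k}\Big). \tag{6}$$

After the early layers, one exchange forms the stacked state $\tilde{\mathbf X}=(\tilde X;S\tilde X)$. Its second block deals with eigenvalues of $S$ near $-1$. Let
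$$J=\begin{pmatrix}0&\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix},\qquad C=\begin{pmatrix}S-S^3&S^2\\S^2&0\end{pmatrix}.$$
In each remaining layer, take the largest integer $n\ge2$ with $\tau:=(n^2-1)/3\le\eta c_{\ell-1}$. Then $\tau\ge\eta c_{\ell-1}/3$. Put
$$q_\ell=\min\Big\{1,\frac{64m_\ell}\tau+\frac1L\Big\},\qquad g(\lambda)=\frac{1-U_{n-1}(\lambda)^2/n^2}{\tau(1-\lambda^2)},$$
where $U_{n-1}$ is the Chebyshev polynomial of the second kind. Thus $g$ is a polynomial of degree $2n-4$. With $g(S)$ acting on each block, the update is
$$\tilde{\mathbf X}_\ell=\sigma\Big(\sum_k\Big[J^k+\frac{\chi_\ell}{q_\ell}(C^k-J^k)g(S)\Big]\tilde{\mathbf X}_{\ell-1}W_{\ell k}\Big). \tag{7}$$
The filter $g(S)$ is evaluated by the Chebyshev recursion, and every transmitted signal is quantized. The output is the first block. If the coins call for more exchanges than a fixed budget, all nodes output zero without communicating.

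## IV. Communication Cost of Graph Convolutional Neural Networks

**Theorem 1.** Let $S$ be positive semidefinite or entrywise nonnegative. For every node-variant GNN, Protocol A uses at most $R$ exchanges, each of $O(FT(s+\log2T))$ bits per node, and has error $3\delta$ whenever
$$\delta:=\frac{(\cosh s)^T}{\sqrt{e^{2sR}-1}}\le1. \tag{8}$$

*Proof:* See Appendix I.

The error does not depend on the number of nodes, their degrees, the width or a spectral gap. The proof uses only (2) and (3), so each node may even have its own nonlinearity. The messages are long, however, so Protocol A saves latency at the expense of bits. With shared coefficients, both can be saved.

**Theorem 2.** Let $S$ be entrywise nonnegative. Suppose that $\sigma$ is positively homogeneous, as ReLU is, or that the row sums of $S$ are at most one. For every node-invariant GNN and $0<\varepsilon<1$, Protocol B with a suitable stepsize and budget has error $\varepsilon$. It uses $O(R_0)$ exchanges and $O(R_0F\log(2T/\varepsilon))$ bits per node in total, where
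$$R_0=\frac{\sqrt T}\varepsilon+K\Big(\frac{\log2T}{\varepsilon^2}+\frac1{\varepsilon^6}\Big).$$

*Proof:* See Appendix II.

The following limits apply to all protocols. Parts (a) and (b) hold even if messages are unbounded and every node knows the whole network.

**Theorem 3.**

(a) Let $w=\lceil\sqrt T\rceil$ and $R+4w\le T$. There is a node-invariant ReLU network with a nonnegative shift for which every protocol with $R$ exchanges has error at least $\frac13e^{-T I((R+4w)/T)}$.

(b) There is an edge-variant network for which error $1/3$ requires $T$ exchanges. For $K=1$, the same holds for a node-variant network whose symmetric shift is signed and indefinite.

(c) There is an $\varepsilon_0>0$ such that any protocol with error $\varepsilon_0$ for all node-variant ReLU networks, in which nodes initially know only their own coefficients, needs $\Omega(L^{2/3})$ bits in the worst case. This holds with $N=2$, $K=1$, $F=5$ and a nonnegative positive semidefinite shift.

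*Proof:* See Appendix III.

Theorems 1 and 3(a) match, including the constant in the exponent.

**Corollary 1.** Consider the worst case over node-variant GNNs with nonnegative shifts, or over the node-invariant ones.

(i) Error $\varepsilon<1$ is achieved with $R=\lceil\sqrt{2T\ln(4/\varepsilon)}\rceil$ exchanges whenever $R\le T$. As $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(T)$, the least possible number of exchanges is
$$(1+o(1))\sqrt{2KL\ln(1/\varepsilon)}.$$

(ii) For fixed $0<\theta<1$, the least error with $\lfloor\theta T\rfloor$ exchanges is $e^{-TI(\theta)+o(T)}$.

*Proof:* For (i), take $s=R/T$. Since $\cosh s\le e^{s^2/2}$, we get $\delta^2\le1/(2\sinh(R^2/T))\le\varepsilon^2/9$. For (ii), take $s=\operatorname{artanh}\theta$, so that $s\theta-\ln\cosh s=I(\theta)$. Both converses follow from Theorem 3(a), using $I(\theta)\sim\theta^2/2$ near zero for the first. □

Because the dependence on $\varepsilon$ is logarithmic, savings persist when $\Lambda$ grows exponentially. Suppose that every layer gain is at most a fixed $\mu<2^K$. Since $I(1)=\ln2$, some fraction $\theta<1$ of the exchanges makes even the absolute error $\varepsilon\Lambda$ exponentially small in $L$.

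## V. Comparison of the Filter Forms

Table I summarizes the results, with each column optimized separately. Its $O(L\log L)$ entry is the layer-by-layer scheme of [1] with stepsize proportional to $1/L$. The bit bounds $\Omega(\sqrt L)$ and $\Omega(L)$ hold because each exchange costs at least one bit.

TABLE I: Worst-case cost of ReLU networks with nonnegative shifts, for fixed $K$, fixed $F\ge5$ and a small fixed error.

| Filter form | Exchanges | Total bits per node |
|---|---|---|
| Node-invariant | $\Theta(\sqrt L)$ | $\Omega(\sqrt L)$ and $O(\sqrt L\log L)$ |
| Node-variant | $\Theta(\sqrt L)$ | $\Omega(L^{2/3})$ with locally stored coefficients, and $O(L\log L)$ |
| Edge-variant | $\Theta(L)$ | $\Omega(L)$ |

## VI. Conclusion

We determined, with its sharp constant, the number of quantized exchanges needed to evaluate node-invariant and node-variant GNNs with nonnegative shifts. It grows as the square root of the number used by the standard implementation. For node-invariant networks, the total number of bits obeys the same law up to a logarithm. We have not determined the bit cost of node-variant networks, which lies between $L^{2/3}$ and $L\log L$, or the best dependence on $\varepsilon$ in Theorem 2.

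## VII. Appendix I

*Proof of Theorem 1:*

**Local runs.** Write $\pi_k=\sum_{j\ge k}p_{\ell j}$, so that $\pi_0=1$ and $\pi_k-\pi_{k+1}=p_{\ell k}$. By (4), $\|P\|\le1$ and then (3),
$$\begin{aligned}\sum_{k\ge1}\big(\|v_{\ell k}\|^2-\|u_{\ell k}\|^2\big)&\ge\rho^{2K(\ell-1)}\Big(\sum_{k\ge0}\rho^{2k}p_{\ell k}\|Y_{\ell k}\|^2-\|Y_{\ell0}\|^2\Big)\\&\ge\rho^{2K\ell}\|X_\ell\|^2-\rho^{2K(\ell-1)}\|X_{\ell-1}\|^2.\end{aligned}$$
Since $\xi=v-au$ and $\zeta=u-av$, we have $\|\xi\|^2-\|\zeta\|^2=(1-a^2)(\|v\|^2-\|u\|^2)$. Summing over the layers gives
$$\|\zeta\|^2\le\|\xi\|^2+(1-a^2)\|X_0\|^2. \tag{9}$$
The same computation for the difference of two local runs with a common input gives
$$\|\zeta-\zeta'\|^2\le\|\xi-\xi'\|^2-(1-a^2)\rho^{2T}\|X_L-X_L'\|^2. \tag{10}$$

**A conserved quantity.** For $y$ in the range of $\mathrm{Id}-\Pi$, define the seminorm $|y|_*^2=\langle y,\Pi(\mathrm{Id}-\Pi)^\dagger y\rangle$, where $\dagger$ denotes the pseudoinverse. All $y^r$ lie in this range. If $h$ does too and $z=\zeta+h$, then
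$$\|2\Pi z-\zeta\|^2+|2(\mathrm{Id}-\Pi)z-h|_*^2=\|\zeta\|^2+|h|_*^2. \tag{11}$$
Indeed, on an eigenvector of $\Pi$ with eigenvalue $\lambda<1$, the left side minus the right side is
$$4\lambda^2z^2+4\lambda(1-\lambda)z^2-4\lambda z(\zeta+h)=0.$$
For $\lambda=1$ we have $h=0$, and (11) is immediate.

**The fixed point.** From the exact computation (2), define $u^*_{\ell k}=w_{\ell k}PY_{\ell,k-1}$ and
$$v^*=\rho\Pi u^*,\qquad\xi^*=v^*-au^*,\qquad y^*=\rho(\mathrm{Id}-\Pi)u^*.$$
By induction on $(\ell,k)$, the local run with $\xi^*$ reproduces (2). It gives $z^*=(1-a\rho)u^*$, and hence $2az^*=(1-a^2)\rho u^*$. Therefore
$$2a\Pi z^*=(1-a^2)v^*=\xi^*+a\zeta^*,\qquad 2a(\mathrm{Id}-\Pi)z^*=(1-a^2)y^*.$$
So $(\xi^*,y^*)$ is a fixed point of (5).

Let $V_r=\|\xi^r-\xi^*\|^2+|y^r-y^*|_*^2$. Applying (11) with $h=-ay^*$, followed by (9), gives $V_0\le a^2(V_0+(1-a^2)\|X_0\|^2)$. Thus $V_0\le a^2\|X_0\|^2$.

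**The error.** The quantization error $n^r=\tilde b^r-b^r$ has at most $NFT$ entries, so $\mathbb E\|n^r\|^2\le a^{2r+2}N/(4R)$. For a positive semidefinite shift, it changes the next state by $2a(\Pi n^r,(\mathrm{Id}-\Pi)n^r)$. For a nonnegative shift, it changes $\xi^{r+1}$ by $2aAn^r$, and $|\cdot|_*$ vanishes. In both cases the change has conditional mean zero, and its squared size in the norm defining $V_r$ is at most $4a^2\|n^r\|^2$.

Applying (11) to differences and using (10), we obtain
$$a^{-2r-2}\,\mathbb EV_{r+1}\le a^{-2r}\,\mathbb EV_r-a^{-2r}(1-a^2)\rho^{2T}\,\mathbb E\|X_L^r-X_L\|^2+\frac{a^2N}R. \tag{12}$$
Sum over $0\le r<R$; the last update is needed only for this analysis. Since $(1-a^2)\sum_{r<R}a^{-2r}=a^2(a^{-2R}-1)$, convexity gives
$$\mathbb E\|\tilde X_L-X_L\|^2\le\delta^2(\|X_0\|^2+N).$$

For a nonnegative shift, the preliminary exchange uses stepsize $\delta\sqrt{12/F}$, and all nodes then work with the quantized input. This input has second moment at most $2N$, and it changes the exact output by at most $\delta\sqrt N$ in root mean square. The total error is at most $(1+\sqrt3)\delta\le3\delta$.

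**The bits.** By (10) and (12), $\mathbb E\|\zeta^r-\zeta^*\|^2=O(a^{2r}N)$. Also $\|u^*\|^2\le T\|X_0\|^2$. When $y^r$ is used, it satisfies
$$y^{r+1}=a^2(2\Pi-\mathrm{Id})y^r+2a(\mathrm{Id}-\Pi)(\zeta^r+n^r),$$
so $y^r-y^*$ has root mean square norm $O((\sqrt T+r)a^r\sqrt N)$. Hence $b^r-\tilde b^{r-1}$ has root mean square norm $O(Ta^{r-1}\sqrt N)$. Comparison with $\Delta_r$ gives $O(s+\log2T)$ bits per entry. As $\delta\ge e^{-sR}$, the preliminary exchange costs $O(F(1+sR))$ bits. □

## VIII. Appendix II

*Proof of Theorem 2:* We ignore quantization and the budget until the last two steps.

**The nonlinearity.** Put $\varphi(Z)=\|Z\|^2-\|SZ\|^2$. With $\psi$ as in Section III-A, and with $y_i,z_i$ denoting rows,
$$\begin{aligned}\|Y-SZ\|^2+\varphi(Z)={}&\sum_{i,j}S_{ij}\psi_i\psi_j\Big\|\frac{y_i}{\psi_i}-\frac{z_j}{\psi_j}\Big\|^2\\&+\sum_i\Big(1-\frac{(S\psi)_i}{\psi_i}\Big)(\|y_i\|^2+\|z_i\|^2).\end{aligned}$$
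If $\sigma$ is positively homogeneous, applying it to both $Y$ and $Z$ increases no term on the right. If the row sums are at most one, the same is true with $\psi=\mathbf 1$. Therefore, with $G_\ell=\varphi(Z_\ell)-\varphi(X_\ell)$,
$$\|\sigma(Y)-SX_\ell\|^2\le\|Y-SZ_\ell\|^2+G_\ell\quad\text{for all }Y. \tag{13}$$
Taking $Y=SZ_\ell$ shows that $G_\ell\ge0$.

**Dissipated energy.** Fix a layer and abbreviate $c=c_{\ell-1}$ and $m=m_\ell$. For an eigenvalue $\lambda$ of $S$, put
$$\omega=1-\lambda^2,\qquad d=\sum_kp_{\ell k}(1-|\lambda|^k).$$
We have $k\omega/(2+k\omega)\le1-e^{-k\omega/2}\le1-|\lambda|^k\le\min(1,k\omega)$. Averaging over $k$ yields
$$\frac{m\omega}{2(1+c\omega)}\le d\le m\Big(\omega+\frac1c\Big). \tag{14}$$
In particular, $1+c_\ell\omega\le(1+d)(1+c\omega)$.

Let $\hat x$ be the graph Fourier row of $X_{\ell-1}$ at $\lambda$. The corresponding row of $Z_\ell$ has norm at most $(1-d)\|\hat x\|$. Set $D_\ell=\sum_\lambda d(1+c\omega)\|\hat x\|^2$, counting eigenvalues with multiplicity. Since $(1+d)(1-d)^2\le1-d$,
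$$\|X_\ell\|^2+c_\ell\varphi(X_\ell)\le\|X_{\ell-1}\|^2+c_{\ell-1}\varphi(X_{\ell-1})-D_\ell-c_\ell G_\ell .$$
Consequently,
$$\sum_\ell(D_\ell+c_\ell G_\ell)\le2N. \tag{15}$$

**Early layers.** Let $e_\ell=\mathbb E\|\tilde X_\ell-X_\ell\|^2$. The conditional mean of the argument of $\sigma$ in (6) is the exact filter applied to $\tilde X_{\ell-1}$. As $1-p_{\ell0}\le m_\ell$, its conditional variance is at most $\eta^2m_\ell\|\tilde X_{\ell-1}\|^2/12$. Thus
$$e_\ell\le e_{\ell-1}+\tfrac16\eta^2m_\ell(e_{\ell-1}+N).$$
The early layers satisfy $\sum m_\ell\le3/\eta$, so $e_\ell\le(e^{\eta/2}-1)N\le\eta N$. After stacking, the mean squared distance to $\mathbf X_\ell=(X_\ell;SX_\ell)$ is at most $2\eta N$.

**The filter $g$.** We claim that, on $[-1,1]$,
$$\frac1{1+\tau\omega}\le g\le\min\Big(1,\frac2{1+\tau\omega}\Big). \tag{16}$$
Write
$$h=\frac{U_{n-1}^2}{n^2}=\prod_{j=1}^{n-1}\Big(1-\frac{\omega}{\sin^2(j\pi/n)}\Big),$$
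and recall that $\sum_j\sin^{-2}(j\pi/n)=\tau$. If $\omega\le\sin^2(\pi/n)$, the product gives $1-\tau\omega\le h\le e^{-\tau\omega}$. Otherwise $\tau\omega\ge1$ and $0\le h\le1/(n^2\omega)\le1/(3\tau\omega)$. In both cases,
$$\max(0,1-\tau\omega)\le h\le\frac1{1+\tau\omega},$$
which implies (16).

**Remaining layers.** At frequency $\lambda$, $C$ is a symmetric $2\times2$ matrix with eigenvalues $\lambda$ and $-\lambda^3$. The eigenvector for $\lambda$ is $(1,\lambda)^\top$. Hence $\sum_kC^k\mathbf X_{\ell-1}W_{\ell k}=(Z_\ell;SZ_\ell)$. Moreover, $\|C\|=|\lambda|$ and $\|C-J\|\le2\omega$, so telescoping gives $\|C^k-J^k\|\le4(1-|\lambda|^k)$.

Define $H_Cx=\sum_kC^kxW_{\ell k}$, define $H_J$ likewise, and put $\mathcal D=H_C-H_J$. Then
$$\|H_C\|\le1-d,\qquad\|H_J\|\le1,\qquad\|\mathcal D\|\le4d.$$
Let $x$ and $x+e$ be the components of $\mathbf X_{\ell-1}$ and $\tilde{\mathbf X}_{\ell-1}$ at $\lambda$. Before the nonlinearity, the error in (7) has conditional mean
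$$\big((1-g)H_J+gH_C\big)e-(1-g)\mathcal Dx.$$
Its norm is at most $(1-gd)\|e\|+4(1-g)d\|x\|$. By convexity with weights $1-gd$ and $gd$, and because $(1-g)^2/g\le\tau\omega$, its squared norm is at most
$$(1-gd)\|e\|^2+16\tau\omega d\|x\|^2.$$

Equations (14) and (16) give $gd\le2m/\tau$. The conditional variance vanishes if $m=0$. Otherwise it is at most
$$\frac\tau{64m}\,32g^2d^2(\|e\|^2+\|x\|^2)\le gd\|e\|^2+\frac\tau{2c}\,d(1+c\omega)\|x\|^2.$$

Add the two bounds, use $\tau\le\eta c$ and $\|x\|^2\le2\|\hat x\|^2$, and sum over $\lambda$. The linear step increases the mean squared error by at most $33\eta D_\ell$. By (13), the nonlinearity adds at most $G_\ell\le\eta c_\ell G_\ell$. By (15), the final mean squared error is at most $2\eta N+66\eta N=68\eta N$.

**Quantization.** Since $|g|\le1$, its Chebyshev coefficients have modulus at most 2. A perturbation of the Chebyshev recursion propagates through matrices $U_j(S)$, of norm at most $j+1$. Also $n^2=O(T)$ and $\|C\|\le1$. Thus every signal computed in a communicating layer, before division by $q_\ell$, is linear in the incoming state and in $O(T)$ noise matrices, with coefficient operators of norm $O(T)$.

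The noise has mean zero given the state and the coin, and $1/q_\ell\le L$. It therefore adds $O(LT^3NF\Delta^2)$ per layer to the recursions above. Those recursions amplify such additions by a factor of at most 4. Choosing $\Delta$ to be a small constant times $\varepsilon/\sqrt{FT^5}$ makes the total addition at most $\eta N$. Each transmitted matrix has at most $2F$ columns and second moment $O(T^2N)$, so it costs $O(F\log(2T/\varepsilon))$ bits per node.

**The budget.** In expectation, $O(\eta^{-3})$ early layers communicate, with $K$ exchanges each. A later layer that communicates takes $O(K+\sqrt{\eta c_{\ell-1}})$ exchanges, and $q_\ell\le192m_\ell/(\eta c_{\ell-1})+1/L$. Since $m_\ell=2(c_\ell-c_{\ell-1})$ and $c_\ell\le\frac32c_{\ell-1}$,
$$\sum_\ell\frac{m_\ell}{c_{\ell-1}}=O(\log2T),\qquad\sum_\ell\frac{m_\ell}{\sqrt{c_{\ell-1}}}=O(\sqrt T).$$
The number of exchanges therefore has mean $O(R_0)$. Each coin is independent of its layer's incoming state, so the bound on expected bits follows.

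The number of exchanges is a sum of independent terms of size $O(\eta R_0)$, so its variance is $O(\eta R_0^2)$. By Chebyshev's inequality, a suitable budget $O(R_0)$ is exceeded with probability at most $\eta$. Outputting zero on that event adds at most $\eta N$. The total mean squared error is at most $70\eta N\le\varepsilon^2N$. □

## IX. Appendix III

*Proof of Theorem 3:* After $R$ exchanges, nodes farther than $R$ hops from the support of an input $x$ cannot distinguish it from zero. Let $\|x\|^2=N$. By the triangle inequality, error $\varepsilon$ forces the exact output on those nodes to have norm at most $2\varepsilon\Lambda\sqrt N$.

**(a)** On a long cycle, let $S$ be half the adjacency matrix, and use the filter $S^K$ in every layer. Then $\Lambda=1$, and the output is $S^Tx$ for $x\ge0$. Let $x$ equal $h=\sqrt{N/(2w)}$ on the nodes $-2w+1,\dots,0$ and vanish elsewhere.

Each of the nodes $R+1,\dots,R+2w$ has $w$ nodes of the support at distances $m<R+4w$ with $m\equiv T\pmod2$. The standard entropy bound on binomial coefficients gives
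$$2^{-T}\binom T{(T+m)/2}\ge\frac{e^{-TI(m/T)}}{\sqrt{2T}}.$$
Each of these $2w$ outputs is therefore at least $he^{-TI((R+4w)/T)}/\sqrt2$. The claim follows because $2\sqrt2<3$.

**(b)** On a long cycle, let each $\Psi_{\ell k}$ be $\beta=4L$ times the cyclic permutation. Use ReLU, and let $x$ be a positive impulse. The output at distance $T$ is
$$\beta^T\sqrt N\ge(1-1/\beta)^L\Lambda\sqrt N\ge\tfrac34\Lambda\sqrt N.$$
So fewer than $T$ exchanges give error at least $3/8$.

For the second claim, place two nodes $(i,0)$ and $(i,1)$ at each position $i$ of a long cycle, and put $e_i^\pm=(e_{i,0}\pm e_{i,1})/\sqrt2$. Let $S$ interchange $e_i^+$ and $e_{i+1}^-$. This matrix is symmetric and orthogonal, and it links only adjacent positions. Use the identity as $\sigma$, no zeroth tap, and coefficient $(-1)^j$ at node $(i,j)$. Each layer maps $e_i^+$ to $e_{i+1}^+$, so fewer than $L$ exchanges give error at least $1/2$.

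**(c)** We use the Gap-Hamming theorem [18]. Two parties hold $x,y\in\{0,1\}^n$, whose Hamming distance is either at most $n/2-\sqrt n$ or at least $n/2+\sqrt n$. Deciding which, with shared randomness and success probability $2/3$, requires $\kappa n$ bits for all large $n$, where $\kappa>0$ is absolute.

Let all four entries of $S$ be $1/2$, and use no zeroth tap. Identify $\mathbf 1^\perp\subset\mathbb R^5$ with the quaternions. Both inputs equal $(\mathbf 1+h)/3$, with $h$ the quaternion $1$. Each weight matrix fixes $\mathbf 1$ and multiplies the quaternion part on the right by a unit quaternion. Thus $\Lambda=1$. All features remain nonnegative, so ReLU acts as the identity. If one node uses $e^{2\alpha\mathrm i}$ and the other uses $1$, the mean quaternion part is multiplied by $(\cos\alpha)e^{\alpha\mathrm i}$, and similarly for $\mathrm j$.

Fix $M\ge\max(8,\sqrt{20/\kappa})$. Put $\phi=1/(M\sqrt n)$ and $t=\lceil\sqrt n\rceil$. Define $\theta\in(0,\pi/2)$ by $\sin^2\theta=\sin(\phi/2)$, so that $\theta^2\le2\phi$, and let $\alpha=\theta/t$.

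For each $m\le n$, use four runs of $t$ layers. In these runs, nodes 1, 2, 1, 2 respectively apply
$$e^{2x_m\alpha\mathrm i},\qquad e^{2y_m\alpha\mathrm j},\qquad e^{-2x_m\alpha\mathrm i},\qquad e^{-2y_m\alpha\mathrm j},$$
while the other node applies $1$. Finish with at least one layer of identity weights. This fits into $L$ layers with $n=\Theta(L^{2/3})$.

At both nodes, the quaternion part of the output is $\frac r3\gamma^{\langle x,y\rangle}$, where
$$\gamma=e^{\theta\mathrm i}e^{\theta\mathrm j}e^{-\theta\mathrm i}e^{-\theta\mathrm j},\qquad r\ge(\cos\alpha)^{4nt}\ge1-\frac{2n\theta^2}t\ge\frac12 .$$
Direct multiplication gives $\operatorname{Re}\gamma=1-2\sin^4\theta=\cos\phi$. With probability at least $0.9$, a protocol with error $\varepsilon_0$ therefore tells node 1 the value of $\langle x,y\rangle$ modulo $2\pi M\sqrt n$, to within $O(\varepsilon_0M\sqrt n)$.

Let node 2 also send the Hamming weight of $y$ and its entries at $\lceil10n/M^2\rceil$ shared random positions. By Chebyshev's inequality, this locates $\langle x,y\rangle$ to within $M\sqrt n$ with probability at least $0.9$, which removes the ambiguity. For a small enough absolute $\varepsilon_0$, node 1 then knows the Hamming distance with error below $\sqrt n$.

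Suppose that the protocol sends at most $B$ bits in expectation. Stopping it after $10B$ bits adds at most $0.1$ to the failure probability, which stays below $1/3$. Hence
$$10B+10n/M^2+O(\log n)\ge\kappa n,$$
and $B=\Omega(n)=\Omega(L^{2/3})$. □
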